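# A Short Proof of Flow-Matching Mismatch and Recovery by Witness Post-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. showed that flow matching can miss a target that its model family represents exactly, and that post-training with the energy witness then recovers that target. Their proof combines a general policy-gradient identity, a closed form for the energy distance, a bound on its second derivative, and a compactness argument. We give a proof that needs none of these. For a family of Gaussian translations, one integration by parts expresses the witness gradient as the probability of an interval whose length is the current error. Geometric convergence follows with an explicit rate. We also give short proofs of the general policy-gradient identity and of recovery in the original variance example.

## 1 Introduction

Flow matching [1, 2] trains a generator by regressing on **velocities**, but the generator is judged by the **distribution** it produces. In a restricted model family, these criteria can prefer different parameters. This matters in single-cell perturbation prediction, where the object to be predicted is a population of cells.

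The headline theorem of Wu et al. [3, Proposition 1] makes the gap precise. There is a family that contains the target but not the marginal velocity, and whose flow-matching minimizer generates the wrong distribution. From that minimizer, policy-gradient steps of small constant size, rewarded by the energy witness, converge to the target. Their proof relies on a second result [3, Proposition 2], which identifies these steps with gradient descent on the energy distance.

We prove the full theorem directly, using the velocities $v_b(x,t)=2bt$ and the target $\mathcal N(1,1)$. The correct parameter is $b=1$, but flow matching selects $b=3/4$. For $b\le1$, the witness gradient is

$$
g(b)=2\,\mathbb P(0<W<1-b),\qquad W\sim\mathcal N(0,2).
$$

Each small step therefore removes at least a fixed fraction of the error $1-b$ without overshooting. The complete proof is in Appendix B and depends on no other result.

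Two supplements cover the remaining ingredients of the original argument. Appendix A proves the general gradient identity, and Appendix C treats the example of [3], in which the mean is right and the variance is wrong.

## 2 Related Work

**Limits of velocity regression.** Beltran-Velez et al. [4] show that arbitrarily small training error need not control the expected reward of generated samples. Wang et al. [5] exhibit fields with equal trajectory-matching loss and different endpoint laws. The result of Wu et al. [3] concerns an exact minimizer and a representable target, and theirs is the only earlier proof of it that we know. Gaussian translations are a standard test case for distribution matching: Alon et al. [6] show that their maximum mean discrepancy (MMD) objective has a single stationary point in this setting. In this work, we keep the plan of [3], a one-parameter Gaussian family followed by a contraction estimate. We change the family and the way the gradient is computed.

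**Witness functions as rewards.** Bellemare et al. [7] study gradients of the energy distance. Arribas et al. [8] derive the score-function gradient of squared MMD in a few lines, by differentiating the density of a pair of samples. Theirs is the shortest written derivation of the witness identity that we know. Related formulas underlie recent post-training methods [9, 10]. Freezing an optimal critic while differentiating is the envelope principle, used for generative models by Bottou et al. [11] and Chu et al. [12]. In this work, Appendix A applies that principle to the energy witness. The main proof instead uses Gaussian integration by parts, familiar as Stein's identity [13].

## 3 Method

### 3.1 Problem Setup and Motivation

**Problem setup.** Let $P$ be the target. Draw $Z\sim\mathcal N(0,I)$, $X_1\sim P$ and $t\sim\mathcal U[0,1]$ independently, and put

$$
X_t=(1-t)Z+tX_1,\qquad V=X_1-Z.
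$$

The flow-matching loss and the marginal velocity are

$$
L(\theta)=\mathbb E\|v_\theta(X_t,t)-V\|^2,\qquad
u^\star(x,t)=\mathbb E[V\mid X_t=x,\,t].
$$

Following $v_\theta$ from $Z$ until time one produces a law $Q_\theta$ with density $q_\theta$.

For a feature map $\phi$ into $\mathbb R^d$, let $d_\phi(x,y)=\|\phi(x)-\phi(y)\|$. The energy distance and its witness are

$$
\begin{aligned}
D(Q,P)&=2\,\mathbb E_{Q\otimes P}d_\phi-\mathbb E_{Q\otimes Q}d_\phi-\mathbb E_{P\otimes P}d_\phi,\\
w_\theta(x)&=\mathbb E_{Y\sim Q_\theta}d_\phi(x,Y)-\mathbb E_{Y\sim P}d_\phi(x,Y).
\end{aligned}
$$

Outside Section 3.2 and Appendix A, $\phi$ is the identity. As in [3, Appendix B], *witness post-training* is the iteration

$$
\theta_{n+1}=\theta_n+\eta\,g(\theta_n),\qquad
g(\theta)=\mathbb E_{X\sim Q_\theta}\big[w_\theta(X)\,\nabla_\theta\log q_\theta(X)\big].
\tag{1}
$$

**Motivation.** Suppose the velocity depends only on time and the target is $\mathcal N(1,1)$. Reaching the target requires the velocity to integrate to $1$. Flow matching instead fits it to the constant function $1$ by least squares. A regression line with no intercept need not preserve the mean of what it fits, which suggests the following explicit form of [3, Proposition 1].

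**Proposition 1 (Mismatch and recovery).** *Let $P=\mathcal N(1,1)$ and $v_b(x,t)=2bt$ for $b\in\mathbb R$.*

1. *The family represents the target, $Q_1=P$, but no $v_b$ is the marginal velocity.*
2. *The unique minimizer of $L$ is $b=3/4$, and $Q_{3/4}\ne P$.*
3. *For every constant step size $0<\eta\le1$, witness post-training from $b_0=3/4$ satisfies*

$$
0\le1-b_n\le\tfrac14\,(1-\eta/2)^n.
$$

*In particular, $Q_{b_n}\to P$ and $D(Q_{b_n},P)\to0$.*

Informally, the generated population lies to the left of the target, and the witness pushes it right in proportion to the gap. The proof is in Appendix B.

### 3.2 Population Alignment via a Frozen Witness

For the general identity, allow a control input $u\sim P_0$ and a conditional density $\pi_\theta(x\mid u)$, with $\theta$ in an open parameter set. The perturbation label is fixed and omitted. Define

$$
Q_\theta=\int\pi_\theta(\cdot\mid u)\,P_0(\mathrm du),\qquad
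g(\theta)=\mathbb E_{u\sim P_0,\;X\sim\pi_\theta(\cdot\mid u)}
\big[w_\theta(X)\,\nabla_\theta\log\pi_\theta(X\mid u)\big].
$$

Without a control input, this is the gradient in (1).

**Proposition 2 (Witness gradient; [3, Proposition 2]).** *Let $P$ and the laws $Q_\theta$ have finite first feature moments. Let $\pi_\theta$ be differentiable in $\theta$ with fixed support, and suppose derivatives may be taken inside the expectations involved. Then*

$$
g(\theta)=-\tfrac12\nabla_\theta D(Q_\theta,P).
$$

*If this vector is nonzero, it is a descent direction for $D$.*

The reason is that adding twice the expected frozen reward to the energy distance replaces the target by the current population, up to a constant. The current parameter already minimizes this new objective, so its gradient vanishes. Appendix A gives the details.

## 4 Comparison of Proofs

**Recovery needs no analysis of the energy distance.** Table 1 lists what each proof of Proposition 1 uses. The saving comes from the score of a Gaussian translation, which is the noise variable itself. Integration by parts turns each absolute value in the witness into a sign, and the two signs differ only on an interval.

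*Table 1: Ingredients of the two proofs of the mismatch and recovery theorem.*

| Ingredient | Wu et al. [3] | Appendix B |
|---|---|---|
| General policy-gradient identity | Proved separately, then applied | Not used |
| Closed form for the energy distance | Computed and differentiated | Not used |
| No overshooting | Bound on a second derivative | Density of $W$ is at most $1/2$ |
| Geometric progress | Continuous extension of a quotient, then compactness | Density of $W$ is at least $1/4$ on $[0,1/4]$ |
| Contraction factor | Defined through a minimum | $1-\eta/2$ |

**The gain for the general identity is smaller.** Appendix A replaces the five-step calculation in [3] by one algebraic identity and the vanishing of a gradient at a minimum. Unlike [3, 8], it computes no derivative of a two-sample expectation. It does need $D\ge0$, which we also prove, and we do not claim that the total is shorter than the derivation in [8].

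## 5 Conclusion

The mismatch and recovery theorem follows from a least-squares fit through the origin and one Gaussian integration by parts. The argument is independent of the general policy-gradient identity and gives an explicit convergence rate.

**Limitations and future work.** Like the original theorem, Proposition 1 concerns exact population gradients and exact flow integration. We do not revisit the analysis in [3] of the implemented DiffusionNFT update. The translation family may be a convenient setting for studying the effects of finite samples, standardization and clipping on convergence.

## References

[1] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

[2] X. Liu, C. Gong, and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*, 2023.

[3] D. Wu, M. Li, Y. Zhang, A. Kumar, E. Lundberg, S. Yeung-Levy, and E. B. Fox. PerturbCellRL: Aligning distributions and grounding biology via post-training perturbation generators. arXiv:2606.27752, 2026.

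[4] N. Beltran-Velez et al. The reward was in your data all along: Correcting flow matching with discriminator-guided RL. arXiv:2606.19162, 2026.

[5] C. Wang, P. Yun, P. Xie, and K. Deng. Beyond trajectory matching: Reflow with marginal distribution alignment. arXiv:2606.29287, 2026.

[6] I. Alon, A. Globerson, and A. Wiesel. On the optimization landscape of maximum mean discrepancy. arXiv:2110.13452, 2021.

[7] M. G. Bellemare et al. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.

[8] D. M. Arribas, Y. Zhao, and I. M. Park. Rescuing neural spike train models from bad MLE. *NeurIPS*, 2020. Equation (13) and supplement.

[9] N. L. Diamant and B. L. Trippe. Calibrating generative models to feature distributions with MMD finetuning. arXiv:2606.19496, 2026.

[10] K. Arabi, V. Smith, and C. Yadav. Sample what you say: Aligning language models to sample the distributions they state. arXiv:2609.34929, 2026.

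[11] L. Bottou, M. Arjovsky, D. Lopez-Paz, and M. Oquab. Geometrical insights for implicit generative modeling. arXiv:1712.07822, 2017.

[12] C. Chu, J. Blanchet, and P. Glynn. Probability functional descent: A unifying perspective on GANs, variational inference, and reinforcement learning. *ICML*, 2019.

[13] C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151, 1981.

[14] L. Baringhaus and C. Franz. On a new multivariate two-sample test. *Journal of Multivariate Analysis*, 88:190–206, 2004.

[15] G. J. Székely and M. L. Rizzo. Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143:1249–1272, 2013.

## Appendix Contents

The three appendices are logically independent.

**A. Frozen Witnesses and Distributional Alignment.** We prove the general gradient identity.

**B. Mismatch and Recovery for Gaussian Translations.** We prove the main theorem.

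**C. Mismatch and Recovery for Gaussian Variances.** We recover the conclusions for the example in [3].

## A Frozen Witnesses and Distributional Alignment

The proof uses only two consequences of the regularity assumptions in Proposition 2, so we restate the result in those terms.

**Proposition 2 (restated).** *Assume finite first feature moments, and fix $\theta$. Suppose that*

- *(a) $\vartheta\mapsto D(Q_\vartheta,P)$ is differentiable at $\theta$;*
- *(b) $\vartheta\mapsto\mathbb E_{Q_\vartheta}w_\theta$ has gradient $g(\theta)$ at $\theta$.*

*Then $g(\theta)=-\frac12\nabla_\theta D(Q_\theta,P)$, and this vector is a descent direction if it is nonzero.*

The original assumptions give (a), because they allow each expectation in $D$ to be differentiated. They give (b) by differentiating under the integral and substituting $\nabla\pi_\theta=\pi_\theta\nabla\log\pi_\theta$.

*Proof.* Write $\langle\mu,\nu\rangle=\mathbb E_{\mu\otimes\nu}d_\phi$, which is finite for the laws considered by the triangle inequality.

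**Step 1: The reward replaces the target.** Put $Q=Q_\theta$ and $R=Q_\vartheta$. Since $\mathbb E_Rw_\theta=\langle R,Q\rangle-\langle R,P\rangle$,

$$
D(R,P)+2\,\mathbb E_Rw_\theta=D(R,Q)+\langle Q,Q\rangle-\langle P,P\rangle.
\tag{2}
$$

By Step 2, $D(R,Q)\ge0=D(Q,Q)$, so the right side is minimized at $\vartheta=\theta$. The gradient of the left side therefore vanishes there:

$$
\nabla_\theta D(Q_\theta,P)+2g(\theta)=0.
$$

The derivative of $D$ along $g(\theta)$ is then $-2\|g(\theta)\|^2$, which proves the descent claim.

**Step 2: The energy distance is nonnegative.** We include the classical projection argument [14, 15]. For $\xi\sim\mathcal N(0,I_d)$ and $a,a'\in\mathbb R^d$,

$$
\sqrt{2/\pi}\,\|a-a'\|
=\mathbb E|\xi\cdot(a-a')|
=\mathbb E\int_{\mathbb R}\big(\mathbf 1\{\xi\cdot a\le r\}-\mathbf 1\{\xi\cdot a'\le r\}\big)^2\,\mathrm dr.
$$

Let $F_\mu(\xi,r)=\mu\{x:\xi\cdot\phi(x)\le r\}$. Tonelli's theorem gives

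$$
\langle\mu,\nu\rangle=\sqrt{\pi/2}\;\mathbb E\int_{\mathbb R}(F_\mu+F_\nu-2F_\mu F_\nu)\,\mathrm dr.
$$

Combining the three finite terms of $D$ yields

$$
D(R,Q)=\sqrt{2\pi}\;\mathbb E\int_{\mathbb R}(F_R-F_Q)^2\,\mathrm dr\ge0.\qquad\square
$$

Equation (2) is the usual expansion of a quadratic form. Wu et al. use an equivalent expansion in their analysis of the DiffusionNFT update.

## B Mismatch and Recovery for Gaussian Translations

We prove Proposition 1. Recall that $P=\mathcal N(1,1)$ and $v_b(x,t)=2bt$.

*Proof.* **Flow matching stops short of the target.** The flow of $v_b$ is $z\mapsto z+bt^2$. Hence $Q_b=\mathcal N(b,1)$, which equals $P$ exactly when $b=1$.

The regression target $V\sim\mathcal N(1,2)$ is independent of $t$, so $\mathbb E[u^\star(X_t,t)\mid t]=1$. Since $2bt=1$ for at most one $t$, no $v_b$ equals $u^\star$, even almost everywhere. Moreover,

$$
L(b)=2+\int_0^1(2bt-1)^2\,\mathrm dt=\tfrac43\big(b-\tfrac34\big)^2+\tfrac94.
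$$

This proves parts 1 and 2.

**The witness gradient is twice the probability of an interval.** Suppose $\varepsilon=1-b\in[0,\frac14]$. Let $Z,Z'$ be independent standard normals and put $W=Z-Z'$. At the sample $b+Z$, the score $\partial_b\log q_b$ equals $Z$ and the witness equals $\mathbb E\big[|W|-|W-\varepsilon|\,\big|\,Z\big]$.

Integration by parts against the normal density gives $\mathbb E[Z\,|Z-a|]=\mathbb E\operatorname{sgn}(Z-a)$ for every real $a$. Applying this conditionally on $Z'$, with $a=Z'$ and $a=Z'+\varepsilon$, we obtain

$$
g(b)=\mathbb E\big[Z\,(|W|-|W-\varepsilon|)\big]
=\mathbb E\big[\operatorname{sgn}W-\operatorname{sgn}(W-\varepsilon)\big]
=2\,\mathbb P(0<W<\varepsilon).
\tag{3}
$$

**The error contracts.** On $[0,\frac14]$, the density $e^{-y^2/4}/(2\sqrt\pi)$ of $W$ lies between $\frac14$ and $\frac12$. Thus (3) gives $\varepsilon/2\le g(b)\le\varepsilon$. For $0<\eta\le1$, the error after one update satisfies

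$$
0\le\varepsilon-\eta\,g(b)\le(1-\eta/2)\,\varepsilon.
$$

It therefore stays in $[0,\frac14]$, and induction from $\varepsilon_0=\frac14$ proves part 3. Finally, $Q_{b_n}=\mathcal N(b_n,1)\to P$, and the triangle inequality gives $|D(Q_{b_n},P)|\le2(1-b_n)\to0$. $\square$

## C Mismatch and Recovery for Gaussian Variances

The example in [3] has a feature beyond the theorem's statement: its error lies entirely in the variance. It too can be handled without Proposition 2. We obtain a slightly larger range of step sizes than the range $\eta\le2/\sqrt\pi$ given there.

**Proposition 3 (Variance mismatch and recovery).** *On $\mathbb R^2$, let $v_b(x,t)=-bx$ for $b\ge0$, so that $Q_b=\mathcal N(0,e^{-2b}I_2)$, and let $P=Q_1$. No $v_b$ is the marginal velocity, and the unique minimizer of $L$ is $\frac32\tanh1>1$. For every $b_0\ge0$ and $0<\eta\le\sqrt{8/\pi}$, witness post-training converges geometrically to $b=1$.*

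*Proof.* **Flow matching contracts too much.** With $\tau=e^{-1}$,

$$
\mathbb E[X_t\cdot V\mid t]=2\big(t\tau^2-(1-t)\big),\qquad
\mathbb E[\|X_t\|^2\mid t]=2\big((1-t)^2+t^2\tau^2\big).
$$

The first quantity equals $\mathbb E[X_t\cdot u^\star(X_t,t)\mid t]$ and is positive near $t=1$. Since $x\cdot v_b(x,t)\le0$, we have $u^\star\ne v_b$. Least squares gives the unique minimizer

$$
-\frac{\mathbb E[X_t\cdot V]}{\mathbb E\|X_t\|^2}
=\frac{3(1-\tau^2)}{2(1+\tau^2)}=\tfrac32\tanh1,
\tag{4}
$$

which exceeds $1$ because $\tau^2<1/5$.

**The error contracts.** Put $c=\mathbb E\|Z\|=\sqrt{\pi/2}$. Variances of independent Gaussians add, so

$$
\mathbb E_{Q_\beta}w_b=c\Big(\sqrt{e^{-2\beta}+e^{-2b}}-\sqrt{e^{-2\beta}+e^{-2}}\Big).
$$

The witness is bounded by the triangle inequality, so the left side can be differentiated under the Gaussian integral. Its derivative at $\beta=b$ is

$$
g(b)=c\,e^{-b}\big(f(b)-f(1)\big),\qquad f(b)=\big(1+e^{2(b-1)}\big)^{-1/2}.
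$$

Here $-f'=f-f^3\in(0,\frac12)$, since $0<f<1$. Let $J$ be the closed interval between $b_0$ and $1$. For $b\in J$, the mean value theorem gives $g(b)=k\,(1-b)$ for some $k$ with

$$
0<k_0:=c\,e^{-\max J}\min_J|f'|\le k<c/2.
$$

If $\eta\le2/c=\sqrt{8/\pi}$, an update multiplies $b-1$ by $1-\eta k\in(0,1-\eta k_0]$. The iterates therefore stay in $J$, and $|b_n-1|\le(1-\eta k_0)^n|b_0-1|$. $\square$

**Data-prediction loss.** The data-prediction loss considered in [3] weights the squared velocity residual by $(1-t)^2$. Inserting this weight into both expectations in (4) gives the minimizer $5(3-\tau^2)/\big(2(6+\tau^2)\big)$, which exceeds $1$ because $\tau^2<3/7$. Proposition 3 gives recovery from this starting point as well.
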